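# A Direct Proof of the Second-Order Conditions for Augmented Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a twice continuously differentiable optimization problem with finitely many variables and a constraint $G(x)\in K$, where $K$ is closed and convex. Shapiro and Sun gave second-order conditions for a Lagrange multiplier at an optimal solution to be an augmented Lagrange multiplier. We prove their theorem from the definitions, with one Taylor expansion and one convergent subsequence. The necessary condition is obtained without any regularity of $K$. For sufficiency we assume, as they do, that $K$ is second-order regular, that the value function has a quadratic minorant, and that the perturbed problems have solutions converging to the given one. Their lower semicontinuity assumption on the sigma term is not needed.

*Key words:* cone constraints; augmented Lagrange multipliers; second-order regularity; sigma term; quadratic growth

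*MSC2020 subject classification:* 90C30, 90C46

## 1. Introduction

Augmented Lagrangians originate in the multiplier method of Hestenes (1969) and Powell (1969). Their duality theory for nonconvex nonlinear programs is due to Rockafellar (1974). Shapiro and Sun (2004) carried that theory over to problems of the form

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad G(x)\in K. \tag{1.1}$$

Here we take $\mathcal X$ to be a finite-dimensional Euclidean space and $K$ a nonempty closed convex subset of a real Hilbert space $\mathcal Y$. The function $f:\mathcal X\to\mathbb R$ and the mapping $G:\mathcal X\to\mathcal Y$ are twice continuously differentiable. These assumptions are in force throughout.

The main result of Shapiro and Sun (2004), their Theorem 3.4, gives necessary and sufficient second-order conditions for a Lagrange multiplier of (1.1) to be an augmented Lagrange multiplier. Their proof characterizes such multipliers by saddle points and localizes the saddle point inequality. It computes the second-order directional derivative of the augmented Lagrangian by a chain rule, starting from a sensitivity theorem for the squared distance to $K$ (Bonnans and Shapiro 2000, Theorem 4.133). A compactness argument then shows that this derivative is positive for large penalty parameters.

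Later work has developed the local and global parts of this scheme. For the local part, Kan and Song (2015), Mohammadi et al. (2021), and Hang and Sarabi (2021) use second-order epi-derivatives and Moreau envelopes, in eigenvalue, parabolically regular, and piecewise linear-quadratic settings, respectively. Dolgopolik (2017, 2018) passes from local to global statements by a localization principle.

The proof below does not differentiate the augmented Lagrangian, and needs neither duality nor a separate local theorem. We keep the slack variable $u\in K$, instead of minimizing it out, and test the inequality that defines an augmented Lagrange multiplier directly. Taylor's formula and compactness of the unit sphere are the only tools.

The ingredients are classical. Normalizing a sequence of counterexamples is the usual way to prove second-order sufficient conditions. Our last step is the way second-order regularity is used in Bonnans et al. (1999) and Bonnans and Shapiro (2000, Theorem 3.86). For related arguments on augmented Lagrangians of nonlinear programs, see Hestenes (1975) and Fernández and Solodov (2012). Slack variables are also standard (see, e.g., De Marchi and Mehlitz 2024), and Benko and Mehlitz (2023) emphasize that sufficient conditions require only lower estimates of second-order quotients. Our contribution is to arrange these ideas so that they give the whole theorem of Shapiro and Sun, global conclusion included, in a few lines.

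In §2 we recall the definitions and derive the identity on which everything rests. The theorem is proved in §3. In §4 we note that the same argument yields the known characterization of quadratic growth of the augmented Lagrangian when $K$ is second-order regular.

Our notation is as follows. The support function of $S\subset\mathcal Y$ is $\sigma(\lambda,S):=\sup_{w\in S}\langle\lambda,w\rangle$. By convention, $\sigma(\lambda,\emptyset)=-\infty$ and $\operatorname{dist}(w,\emptyset)=+\infty$. For $u\in K$, the tangent cone $T_K(u)$ is the closure of $\bigcup_{t>0}t^{-1}(K-u)$. The normal cone $N_K(u)$ consists of all $\lambda$ with $\langle\lambda,u'-u\rangle\le0$ for every $u'\in K$. The second-order tangent set is

$$T_K^2(u,z):=\{w:\ \operatorname{dist}(u+tz+\tfrac12t^2w,K)=o(t^2)\ \text{as }t\downarrow0\}.$$

## 2. Augmented Lagrange multipliers

For $y\in\mathcal Y$, let $(P_y)$ be the problem of minimizing $f(x)$ subject to $G(x)+y\in K$, and let $v(y)$ be its optimal value. A vector $\bar\lambda\in\mathcal Y$ is an *augmented Lagrange multiplier* of (1.1) if $v(0)$ is finite and, for some $\tau\ge0$,

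$$v(y)-v(0)-\langle\bar\lambda,y\rangle+\tau\|y\|^2\ge0\qquad\forall\,y\in\mathcal Y. \tag{2.1}$$

The following growth restriction goes back to Rockafellar (1974).

**Condition (R).** For some $a,b\in\mathbb R$, the inequality $v(y)\ge a-b\|y\|^2$ holds on all of $\mathcal Y$.

Let $L(x,\lambda):=f(x)+\langle\lambda,G(x)\rangle$. Fix a feasible point $x_0$ of (1.1) and a Lagrange multiplier $\bar\lambda$ at $x_0$. With $u_0:=G(x_0)$, this means that

$$D_xL(x_0,\bar\lambda)=0,\qquad\bar\lambda\in N_K(u_0).$$

We abbreviate

$$A:=DG(x_0),\qquad Q(h):=D^2_{xx}L(x_0,\bar\lambda)(h,h).$$

By Taylor's formula,

$$L(x,\bar\lambda)-L(x_0,\bar\lambda)=\tfrac12Q(x-x_0)+r(x),$$

where $r(x_0)=0$ and $r(x)=o(\|x-x_0\|^2)$. Define

$$\Phi_\tau(x,y):=f(x)-f(x_0)-\langle\bar\lambda,y\rangle+\tau\|y\|^2.$$

Writing $u:=G(x)+y$ and substituting $y=u-G(x)$ in the linear term, we get

$$\Phi_\tau(x,y)=\tfrac12Q(x-x_0)+r(x)+\langle\bar\lambda,u_0-u\rangle+\tau\|y\|^2. \tag{2.2}$$

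If $x$ is feasible for $(P_y)$, then $u\in K$, so *the last two terms of (2.2) are both nonnegative*.

## 3. Second-order conditions

Consider the cones

$$\mathscr C:=\{z\in T_K(u_0):\langle\bar\lambda,z\rangle=0\},\qquad C(x_0):=\{h\in\mathcal X:Ah\in\mathscr C\},$$

the second of which is the critical cone of (1.1). The sigma term $\phi$ and its envelope $\vartheta_\tau$ are

$$\phi(z):=-\sigma(\bar\lambda,T_K^2(u_0,z)),\qquad \vartheta_\tau(h):=\inf_{z\in\mathscr C}\{2\tau\|Ah-z\|^2+\phi(z)\}.$$

The choice $z=Ah$ shows that

$$\vartheta_\tau(h)\le\phi(Ah)\qquad\forall\,h\in C(x_0). \tag{3.1}$$

**Definition 3.1** (Bonnans et al. 1999). The set $K$ is *second-order regular* at $u_0$ if $\operatorname{dist}(w_k,T_K^2(u_0,z))\to0$ whenever

$$z\in T_K(u_0),\qquad t_k\downarrow0,\qquad t_kw_k\to0,\qquad u_0+t_kz+\tfrac12t_k^2w_k\in K.$$

**Theorem 3.1.** *Let $x_0$ be an optimal solution of (1.1), and let $\bar\lambda$ be a Lagrange multiplier at $x_0$.*

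(a) *If $\bar\lambda$ is an augmented Lagrange multiplier, then for every $\tau\ge0$ satisfying (2.1),*

$$Q(h)+\vartheta_\tau(h)\ge0\qquad\forall\,h\in\mathcal X, \tag{3.2}$$

*and consequently*

$$Q(h)+\phi(Ah)\ge0\qquad\forall\,h\in C(x_0). \tag{3.3}$$

(b) *Let $K$ be second-order regular at $u_0$. Assume that* (i) *condition* (R) *holds,* (ii) *we have*

$$Q(h)+\phi(Ah)>0\qquad\forall\,h\in C(x_0)\setminus\{0\}, \tag{3.4}$$

*and* (iii) *for $y$ near $0$, problem $(P_y)$ has an optimal solution $\bar x(y)$, with $\bar x(y)\to x_0$ as $y\to0$. Then $\bar\lambda$ is an augmented Lagrange multiplier.*

**Proof.** Note that $v(0)=f(x_0)$.

(a) Fix $h\in\mathcal X$, $z\in\mathscr C$, and $w\in T_K^2(u_0,z)$. For $t\downarrow0$, choose points $u=u_0+tz+\frac12t^2w+o(t^2)$ in $K$, and put

$$x:=x_0+th,\qquad y:=u-G(x)=t(z-Ah)+o(t).$$

Since $x$ is feasible for $(P_y)$, we have $f(x)\ge v(y)$. Hence (2.1), (2.2), and $\langle\bar\lambda,z\rangle=0$ give

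$$0\le\Phi_\tau(x,y)=\tfrac12t^2\big[Q(h)-\langle\bar\lambda,w\rangle+2\tau\|Ah-z\|^2\big]+o(t^2).$$

The bracket is therefore nonnegative. Its infimum over $w$ and $z$ is $Q(h)+\vartheta_\tau(h)$, which proves (3.2). Then (3.3) follows from (3.1).

(b) Suppose that the conclusion is false. Then for each $k\in\mathbb N$, inequality (2.1) with $\tau=k$ fails at some $y_k$. Condition (R) and the bound $\langle\bar\lambda,y_k\rangle\le\|\bar\lambda\|^2+\|y_k\|^2$ give

$$(k-b-1)\|y_k\|^2<v(0)-a+\|\bar\lambda\|^2,$$

so $y_k\to0$. For large $k$, put $x_k:=\bar x(y_k)$ and $u_k:=G(x_k)+y_k\in K$. Then $x_k\to x_0$, and $\Phi_k(x_k,y_k)<0$ because $f(x_k)=v(y_k)$. By (2.2),

$$\langle\bar\lambda,u_0-u_k\rangle+k\|y_k\|^2<-\tfrac12Q(x_k-x_0)-r(x_k). \tag{3.5}$$

Both terms on the left are nonnegative. Hence $t_k:=\|x_k-x_0\|>0$, and each of these terms is $O(t_k^2)$. In particular,

$$\langle\bar\lambda,u_k-u_0\rangle/t_k\to0,\qquad y_k/t_k\to0.$$

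Pass to a subsequence along which $t_k\downarrow0$ and $(x_k-x_0)/t_k$ converges to a unit vector $h$. Then

$$\frac{u_k-u_0}{t_k}=\frac{G(x_k)-G(x_0)}{t_k}+\frac{y_k}{t_k}\to Ah.$$

It follows that $Ah\in T_K(u_0)$ and $\langle\bar\lambda,Ah\rangle=0$, so $h\in C(x_0)\setminus\{0\}$. It also follows that $u_k=u_0+t_kAh+\frac12t_k^2w_k$ with $t_kw_k\to0$.

Now discard $k\|y_k\|^2$ in (3.5) and divide by $\frac12t_k^2$. This gives

$$Q(h)\le\langle\bar\lambda,w_k\rangle+o(1)\le\sigma(\bar\lambda,T_K^2(u_0,Ah))+o(1),$$

where the second inequality holds because $\operatorname{dist}(w_k,T_K^2(u_0,Ah))\to0$ by Definition 3.1. Thus $Q(h)+\phi(Ah)\le0$, contrary to (3.4). □

Theorem 3.1 contains Theorem 3.4 of Shapiro and Sun (2004). Our (3.2), (3.3), and (3.4) are their (3.28), (3.35), and (3.34), respectively. Their statement has three further hypotheses: $\mathcal Y$ is finite dimensional, $K$ is second-order regular in part (a) as well, and in part (b) the function $\phi$ is lower semicontinuous on $\mathscr C$.

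The last of these arises from taking two limits in succession. The original proof first lets $t\downarrow0$ with $\tau$ fixed, and then lets $\tau\to\infty$. The second limit evaluates $\phi$ along a varying sequence of directions. In (3.5) the two limits are taken together, and $\phi$ is evaluated only at $Ah$. In finite dimensions, the redundancy of this hypothesis can also be deduced from Mohammadi et al. (2021, Proposition 2.1 and Theorem 3.3), who identify the sigma term with a second subderivative.

## 4. Quadratic growth

On the way to their theorem, Shapiro and Sun establish a local growth property of the augmented Lagrangian

$$\mathcal L(x,\lambda,\tau):=\inf\{f(x)-\langle\lambda,y\rangle+\tau\|y\|^2:\ G(x)+y\in K\}.$$

We did not need this property, but the argument of §3 gives it too. For its extension to parabolically regular sets, see Mohammadi et al. (2021, Theorem 8.4).

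By (2.2), $\mathcal L(x_0,\bar\lambda,\tau)=f(x_0)$ for every $\tau\ge0$. Therefore

$$\mathcal L(x,\bar\lambda,\tau)-\mathcal L(x_0,\bar\lambda,\tau)=\inf\{\Phi_\tau(x,y):\ G(x)+y\in K\}. \tag{4.1}$$

**Theorem 4.1.** *Let $\bar\lambda$ be a Lagrange multiplier at a feasible point $x_0$ of (1.1), and let $K$ be second-order regular at $u_0$. The following are equivalent:*

(i) *condition (3.4) holds;*

(ii) *for some $\tau\ge0$ and $c>0$, we have $\mathcal L(x,\bar\lambda,\tau)\ge\mathcal L(x_0,\bar\lambda,\tau)+c\|x-x_0\|^2$ for all $x$ near $x_0$;*

(iii) *for some $\tau\ge0$, we have $Q(h)+\vartheta_\tau(h)>0$ for all $h\ne0$.*

**Proof.** Assume (i), and suppose that (ii) fails. By (4.1), there are $x_k\to x_0$ and $y_k$ such that $u_k:=G(x_k)+y_k\in K$ and

$$\Phi_k(x_k,y_k)<k^{-1}\|x_k-x_0\|^2.$$

This is (3.5) with $r(x_k)$ replaced by $r(x_k)-k^{-1}\|x_k-x_0\|^2$. The new remainder is again $o(\|x_k-x_0\|^2)$ and vanishes when $x_k=x_0$. The argument following (3.5) therefore applies unchanged and contradicts (3.4).

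Assume (ii). For the pair $(x,y)$ used in the proof of Theorem 3.1(a), equation (4.1) gives $\Phi_\tau(x,y)\ge ct^2\|h\|^2$ when $t$ is small. The expansion made there yields $Q(h)+\vartheta_\tau(h)\ge2c\|h\|^2$, and (iii) follows.

Finally, (iii) implies (i) by (3.1). □
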